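\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\FAP}{\mathrm{FAP}}

\title{\bf\large Testing by Elimination When Sets of Hypotheses Overlap
Arbitrarily,\\ with False Assignment Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Findings are often reported for sets of features, such as taxa,
pathways or regions, and one signal can make many overlapping sets significant.
A common remedy is elimination: when a set is detected, its features are
removed and the other sets are tested on what remains. The data that test the
hypotheses then also choose them. We show that errors can nevertheless be
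controlled in finite samples for every family of sets. Suppose that null
features have uniform $p$-values, independent of each other and of the rest,
and that the set-level tests are monotone. Then elimination in rounds, followed
by the Benjamini--Hochberg thresholds for the number of tests allowed, controls
the false assignment rate at its nominal level. No adjustment is needed for
selection or for overlap. Under the same assumptions we prove an adaptive form
of the van den Berg--Kesten inequality: the $p$-values of disjoint false
assignments are jointly stochastically larger than independent uniform
variables. This gives error bounds for fully greedy elimination and for
iterated scan statistics. When the null distribution is unknown, both results
hold after a randomized rank transformation, provided the features are
conditionally independent with monotone likelihood ratios. In that model we
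also prove that the $p$-values of the \textit{elim} algorithm for the Gene
Ontology are valid, for one-sided permutation tests that leave eliminated genes
out of both samples.

\section{Introduction}

When overlapping sets of features are tested for association with a trait, the
false discovery rate (FDR) says little about whether the resulting list is
informative. One strongly associated gene makes the null hypothesis false for
every pathway that contains it. A list of all those pathways has no false
discoveries, yet it describes a single finding.

Li, Hu and Satten (2019) addressed this problem on trees. They work upward from
the leaves and test each node using only the offspring that have not been
detected. Their error criterion, the false assignment rate (FAR), counts a
detection as an error if nothing in this remainder is associated. Their proof
of FAR control uses the tree twice. Nodes on one level share no leaves, so
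their tests are independent. Also, the past affects an undetected null
$p$-value only by truncating it, which a rescaling undoes. They anticipated an
extension to pathway structures with several roots, but did not prove one.

Elimination is widely used where neither property is available. The
\textit{elim} algorithm of Alexa, Rahnenf\"uhrer and Lengauer (2006) applies it
to the Gene Ontology, a directed acyclic graph in which a gene may belong to
many unrelated terms. The software documentation (Alexa and Rahnenf\"uhrer,
2025) cautions that standard multiple testing theory does not directly cover
the resulting $p$-values. In disease surveillance, the most significant region
is removed and the map is scanned again (Zhang, Assun\c{c}\~ao and Kulldorff,
2010). In such problems a set can have exponentially many possible remainders,
and the one that is tested depends on earlier tests of the same features.

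Most error guarantees for structured families concern hypotheses that are fixed
in advance. This is so for top-down procedures (Yekutieli, 2008; Ramdas et al.,
2019) and for filtered rejection sets (Katsevich, Sabatti and Bogomolov, 2023).
It is also so for the dependency graph method of Nguyen and Fithian (2025),
which Davis and Walther (2026) use to report disjoint intervals. Li, Sung and
Xie (2023) do remove detected features, but work on a tree and give asymptotic
guarantees. Conditional inference (Fithian et al., 2015) can handle adaptively
chosen hypotheses, but it replaces each test by one calibrated to the selection
event. We know of no finite-sample FAR guarantee for elimination with ordinary
$p$-values on a general family of sets.

Our starting point is that elimination biases later tests in a known direction.
Features that contributed to a detection are gone. All that has been learned
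about a surviving feature is that certain tests involving it were not
significant enough. The correlation inequality of Harris (1960) then shows that
the next monotone test is conservative. (A related use of the Gaussian
correlation inequality, for inference after a pre-test, is due to de
Chaisemartin and D'Haultf{\oe}uille, 2024.) Elimination also controls the
dependence between tests, because detections rest on disjoint sets of features.
We use this to recover the exact level of the Benjamini and Hochberg (1995)
procedure, abbreviated BH, and to compare the whole vector of false assignments
with independent uniform variables.

Section 2 gives the procedures and the main theorems. Section 3 shows by
example what elimination gains and how control can fail without our conditions.
Section 4 treats the \textit{elim} algorithm, and Section 5 discusses
limitations. All proofs are in the Appendix.

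\section{Methods}

\subsection{Preliminaries}

We call the features \textit{leaves}, although there need be no tree. They are
indexed by $[n]=\{1,\ldots,n\}$ and have $p$-values $p=(p_1,\ldots,p_n)$. An
unknown set $N\subseteq[n]$ contains the \textit{null} leaves, and the others
are \textit{associated}. The sets of scientific interest,
$A_1,\ldots,A_m\subseteq[n]$, are arbitrary. We write $p_U=(p_i)_{i\in U}$, and
$\Pr_0$ for the law under which all $p_i$ are independent and uniform. All
functions and events are Borel measurable, and $0<q<1$. Our assumption on the
leaves is the following.

\begin{itemize}
\item[(C1)] The vector $p$ has a density $f$ with respect to the product of
Lebesgue measure on $[0,1]^N$ and some probability measure on
$[0,1]^{[n]\setminus N}$, and $f$ is nondecreasing in $p_i$ for each $i\in N$.
\end{itemize}
The case $f\equiv1$ is the usual assumption that null $p$-values are uniform,
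independent of each other, and independent of the associated $p$-values. The
joint law of the latter is then unrestricted. Section 2.5 uses the extra
generality.

A \textit{candidate} $c$ consists of a nonempty set of leaves $U_c$ and a
function $\pi_c$ of $p_{U_c}$, with values in $[0,1]$, which is its $p$-value.
We require of every candidate:

\begin{itemize}
\item[(C2)] $\pi_c$ is nondecreasing in each argument, and
$\Pr_0(\pi_c\le t)\le t$ for all $t\ge0$.
\end{itemize}
The combinations of Stouffer, Fisher and Simes satisfy (C2), as does the
binomial test for the number of $p_i$ below a fixed value. The leaf $p$-values
themselves may be two-sided.

A candidate is \textit{null} if $U_c\subseteq N$, and reporting a null candidate
is a \textit{false assignment}. If $R$ candidates are reported and $V$ of them
are null, then
\[
\FAP=\frac{V}{R\vee1},\qquad \FAR=\bE(\FAP).
\]
In applications $U_c$ is the \textit{remainder} of some $A_j$, namely the part
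of $A_j$ that lies in no previously detected set. A correct assignment then
means that $A_j$ contains an associated leaf which those sets do not explain.
This is the modified null hypothesis of Li, Hu and Satten (2019), expressed in
terms of leaves. Since $A_j\subseteq N$ implies $U_c\subseteq N$, the FAR is an
upper bound for the ordinary FDR of the reported sets.

\subsection{Elimination in Rounds}

The procedure has a fixed number $L$ of rounds, some of which may be empty. At
the start all leaves are \textit{surviving}. The \textit{history} $H_l$ records
which candidates were detected in each of rounds $1,\ldots,l$. It records
neither their $p$-values nor their order within a round. Round $l$ has three
steps.

\begin{enumerate}
\item Using only $H_{l-1}$, choose a finite list of candidates whose leaves are
all surviving. Give each a cutoff $\tau_c$ and a weight $w_c>0$.
\item Examine the candidates in increasing order of $\pi_c$, breaking ties by
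position in the list. Declare $c$ \textit{detected} if $\pi_c\le\tau_c$ and
$U_c$ is disjoint from the leaf sets of all candidates already detected.
\item Remove the leaves of the detected candidates.
\end{enumerate}
The weights of all listed candidates, over all rounds, must sum to at most one
for every history. After the last round, put
\begin{equation}\label{eq:bh}
D(r)=\#\{\text{detected }c:\ \pi_c\le q\,w_c\,r\},\qquad
R=\max\{r\ge0:\ D(r)\ge r\},
\end{equation}
and \textit{report} the detected candidates with $\pi_c\le qw_cR$. By maximality
there are exactly $R$ of them. This is the weighted BH rule (Genovese, Roeder
and Wasserman, 2006). If at most $M$ candidates can be listed, the choice
$w_c=1/M$ gives the usual thresholds $qr/M$.

For bottom-up testing, divide the sets into levels, from specific to general,
and list the nonempty remainders of level $l$ in round $l$. Each set is tested
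at most once, so $w_c=1/m$ is allowed. When there is no natural order, all
nonempty remainders can be listed in each of a few rounds, with $w_c=1/(Lm)$.
The strongest sets are then taken first, and a set that overlaps one of them is
tested again in the next round.

\subsection{Testing to Control FAR}

The $p$-values in \eqref{eq:bh} are computed as if their leaf sets had been
specified in advance. Theorem 1 says that this is legitimate.

\begin{theorem}\label{thm:bh}
Under (C1) and (C2), the procedure of Section 2.2 satisfies
\[
\FAR\ \le\ q\,\bE\Big[\sum_{\text{\rm listed null }c}w_c\Big]\ \le\ q .
\]
\end{theorem}

The proof is in Appendix A.1. The bound is attained: for disjoint null sets with
uniform $p$-values, one round with $\tau_c=q$ and $w_c=1/m$ is the BH procedure,
whose error rate is then $q$.

The positive dependence theorem of Benjamini and Yekutieli (2001) does not give
this result. The hypotheses here are random, and $R$ is not monotone in the
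data, since one new detection can prevent many others. We use instead that,
once a candidate is detected, the $p$-values on its leaves have no further
effect on the other detections. For a single round this step is close to the
neighbor-blindness argument of Nguyen and Fithian (2025). Harris's inequality
carries it over to hypotheses created by earlier rounds.

\subsection{Greedy Elimination and Scan Statistics}

Some natural procedures fall outside Section 2.2. Fully greedy elimination
detects the single most significant remainder, recomputes the $p$-values that
have changed, and repeats. An iterated scan does the same, but calibrates each
minimum by its null distribution. An investigator may also wish to choose the
final list after seeing all the results. One inequality covers these cases.

A \textit{scan} $\sigma$ is a finite, possibly empty, list of candidates
satisfying (C2) such that
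\begin{equation}\label{eq:scan}
\Pr\nolimits_0(\pi_c\le t\text{ for some }c\in\sigma)\le t
\qquad\text{for all }t\ge0 .
\end{equation}
A single candidate is a scan. Any finite list becomes a scan when each $\pi_c$
is replaced by $F(\pi_c)$, where $F$ is the distribution function of
$\min_c\pi_c$ under $\Pr_0$. The \textit{support} of a scan is the union of its
leaf sets.

Fix $M$, and let $\sigma_1(p),\ldots,\sigma_M(p)$ be scans chosen from the data,
each from finitely many possibilities. A procedure that stops early is padded
with empty scans. We ask only the following.

\begin{itemize}
\item[(C3)] For each $j$, increasing coordinates of $p$ in the support of
$\sigma_j(p)$ changes none of $\sigma_1,\ldots,\sigma_j$.
\end{itemize}
Greedy elimination satisfies (C3), with one scan for each remainder whose
$p$-value is computed. Indeed, a new remainder consists of surviving leaves.
Increasing their $p$-values leaves each earlier winner unchanged and can only
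weaken its competitors, so with a fixed rule for ties the same sets win in the
same order. The same argument applies to the iterated scan, with one scan for
each step.

A \textit{selection} picks at most one candidate from each scan, so that the
picked leaf sets are pairwise disjoint. It may depend on the data in any way.
Its \textit{null profile} is the vector $x\in[0,1]^M$ with $x_j=\pi_c$ if a null
candidate $c$ is picked from $\sigma_j$, and $x_j=1$ otherwise. A set
$\mathcal L\subseteq[0,1]^M$ is a \textit{lower set} if it is closed under
decreasing coordinates.

\begin{theorem}\label{thm:dom}
Assume (C1)--(C3), and let $\xi=(\xi_1,\ldots,\xi_M)$ have independent uniform
coordinates. For every lower set $\mathcal L$,
\[
\Pr(\text{some selection has its null profile in }\mathcal L)
\ \le\ \Pr(\xi\in\mathcal L).
\]
\end{theorem}

The proof is in Appendix A.2. Equality holds for $M$ fixed disjoint null
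candidates with uniform $p$-values. Thus independent tests of fixed hypotheses
are the least favorable case, over all overlaps and all adaptive choices
allowed by (C3).

For fixed scans and $f\equiv1$, Theorem 2 is an inequality of the type proved by
van den Berg and Kesten (1985), whose method of splitting coordinates we use.
In that setting, part (a) below corresponds to the theorem of Baron and Kahn
(2019). Gladkov (2024) has a different adaptive extension, in which the events
are fixed and a decision tree chooses which coordinates to resample. Here the
events themselves are chosen from data on which they depend.

\begin{corollary}\label{cor}
Assume (C1)--(C3). Let $V^*(t)$ be the largest number of null candidates with
$p$-value at most $t$ in any selection.
\begin{itemize}
\item[(a)] For fixed $t<1$, $V^*(t)$ is stochastically no larger than a
$\mathrm{Binomial}(M,t)$ variable.
\item[(b)] For fixed $\eta>0$ and $0<\alpha<1$, with probability at least
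$1-\alpha$,
\[
V^*(t)\le\frac{\log(1/\alpha)-\eta M\log(1-t)}{\log(1+\eta)}
\qquad\text{for all }t\in[0,1).
\]
\item[(c)] If the reported selection always has all $R$ of its $p$-values at
most $qR/M$, then $\FAR\le q\{1+\log(1/q)\}$.
\item[(d)] The same bound holds if the $R$ reported candidates always come from
$\sigma_1,\ldots,\sigma_R$ and have $p$-values at most $q$.
\end{itemize}
\end{corollary}

The proof is in Appendix A.3. For small $t$ and $\eta$ and large $Mt$, the bound
in (b) is close to $Mt$, the expected count for $M$ independent null tests.
Part (d) covers the iterated scan that stops at its first $p$-value above $q$.
Parts (b) and (c) transfer arguments of Katsevich and Ramdas (2020) and Su
(2018), respectively.

Note that $M$ counts scans. A block of many similar windows can be made into
one scan, and is then charged at its true familywise level. Siegmund, Zhang and
Yakir (2011) obtain FDR control for scanning statistics by modeling the false
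detections as Poisson and independent of the true ones. Corollary 1 gives
finite-sample bounds for disjoint detections without that model.

\subsection{Testing When the Null Distribution Is Unknown}

Enrichment analyses often treat the leaf statistics only as scores, and ask
whether a set stands out from the other leaves. Let $X_1,\ldots,X_n$ be real
scores, with small values indicating association.

\begin{itemize}
\item[(C4)] Conditionally on an unobserved variable $W$, the scores are
independent, the null scores have a common law $F_0$, and each associated score
$X_i$ has a nonincreasing density $\ell_i$ with respect to $F_0$.
\end{itemize}
Both $F_0$ and the $\ell_i$ are unknown and may depend on $W$. One example is a
gene list, coded as $X_i=0$ for listed genes and $X_i=1$ otherwise, where genes
are listed independently, null genes with a common probability in $(0,1)$ and
associated genes with larger probabilities. Another is a one-sided Gaussian
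shift model with unknown baseline mean, common variance and common correlation
in $[0,1)$.

Rank the scores, breaking ties at random. Draw $n$ new independent uniform
variables, and give the $r$th smallest of them to the leaf of rank $r$. This is
the randomized rank transformation of Bell and Doksum (1965).

\begin{theorem}\label{thm:rank}
Under (C4), the randomized ranks satisfy (C1). Hence Theorems 1 and 2 and
Corollary 1 hold with (C4) in place of (C1) when the randomized ranks are used
as leaf $p$-values.
\end{theorem}

The proof is in Appendix A.4. When some leaves are associated, the randomized
ranks of the null leaves are in general neither independent nor uniform. This
is why we stated (C1) in terms of a monotone density.

\section{Analytical Studies}

\subsection{What Elimination Gains}

Let $A_j=C\cup Q_j$, where $C,Q_1,\ldots,Q_m$ are disjoint and nonempty. Suppose
the core $C$ is so strongly associated that every $A_j$ has $p$-value at most
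$q/(2m)$, and that a few of the $Q_j$ carry signals of their own. The BH
procedure applied to the original sets reports all $m$ of them. A method
restricted to disjoint members of the family reports at most one. Neither
identifies the sets that add something to the core.

Now use two rounds, with cutoffs $q$ and weights $1/(2m)$. The first round
detects one set and removes $C$. The second tests the other $Q_j$. The report
includes every one of these that BH with thresholds $qr/(2m)$ would find if the
core had been known and discarded beforehand. In this example, not knowing the
shared signal costs about a factor of two in the level.

\subsection{Error Rates When the Conditions Fail}

Theorem 1 requires monotone tests, an assumption stronger than positive
dependence, and cutoffs that do not look ahead. None of the three can simply be
dropped.

\begin{proposition}\label{prop}
\begin{itemize}
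\item[(a)] If the tests are valid but need not be monotone, the FAR of the
procedure in Section 2.2 can tend to one, even with independent uniform leaves.
\item[(b)] The same can happen with monotone tests that are exact for each fixed
candidate, if the leaves have nonnegatively correlated Gaussian statistics.
\item[(c)] Suppose that elimination with one set per round is rerun with the
common cutoff $qr/m$ for $r=1,\ldots,m$. Report the detections from the largest
$r$ that yields at least $r$ detections, if there is one. There are examples
satisfying (C1) and (C2) for which
$\liminf_{m\to\infty}\FAR\ge(1-e^{-1/2})/\lceil q^{-1/2}\rceil$.
\end{itemize}
\end{proposition}

The constructions are in Appendix A.5. The bound in (c) is of order $\sqrt q$,
and is nearly four times the nominal level at $q=0.01$. Each rerun creates new
remainders, and hence new chances of a false assignment, which must be counted.

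\section{The \textit{elim} Algorithm for the Gene Ontology}

Theorems 1 and 3 provide a procedure for any ontology. We now consider the
algorithm already in use, which removes genes only from the ancestors of a
detected term and does not randomize.

Let the sets be the nodes of a directed acyclic graph, with $A_k\subseteq A_j$
whenever $k$ is a descendant of $j$. Fix a cutoff $\tau<1$ and visit each node
after its descendants. At node $j$, let $E_j$ be the union of its detected
descendants and let $U_j=A_j\setminus E_j$. Compute a two-sample $p$-value $P_j$
comparing the scores in $U_j$ with the scores outside $A_j$, so that eliminated
genes belong to neither sample. Put $P_j=1$ if a sample is empty. Node $j$ is
detected if $P_j\le\tau$. We assume:

\begin{itemize}
\item[(C5)] The two-sample $p$-value is symmetric within each sample. For any
pooled values, its probability of being at most $t$ under a uniformly random
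split into samples of the given sizes is at most $t$. It does not decrease when
a value in the first sample is exchanged with a larger value in the second.
\end{itemize}
The one-sided Fisher exact test satisfies (C5). So do the exact one-sided
permutation tests based on the Wilcoxon, Kolmogorov--Smirnov and sum
statistics.

\begin{theorem}\label{thm:elim}
Assume (C4) and (C5). For every node $j$, and every pattern $H$ of decisions at
its descendants for which $U_j\subseteq N$,
\[
\Pr(H\text{ occurs},\ P_j\le t)\le t\,\Pr(H\text{ occurs})
\qquad\text{for all }t\ge0 .
\]
Call a reported node false if $U_j\subseteq N$. Then reporting the nodes with
$P_j\le q/m$ gives a false node with probability at most $q$. Applying BH to
$P_1,\ldots,P_m$ at level $q/\sum_{r=1}^m r^{-1}$ gives $\FAR\le q$.
\end{theorem}

The proof is in Appendix A.6. In this model, therefore, the \textit{elim}
$p$-values need no correction for the choice of remainders. They still need a
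correction for the number of terms, as the case of disjoint terms shows. The
harmonic factor is that of Benjamini and Yekutieli (2001). It enters our proof
because \textit{elim} lets unrelated detected terms share genes, and we do not
claim that it is necessary for the tests listed above.

\section{Discussion}

We have shown that FAR control by elimination does not depend on a tree. Under
(C1) and (C2), the BH thresholds remain valid for any family of sets, any
arrangement into rounds, and any allocation of weights based on earlier
detections. For the wider class of procedures satisfying (C3), disjoint false
assignments are no more frequent or significant than those of independent
tests.

Several limitations remain. Our conditions allow a latent factor that acts on
all null leaves alike, but not general correlation among them, and
Proposition 1(b) shows that some restriction is needed. The unadjusted
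$p$-values can be conservative. On a tree, Li, Hu and Satten (2019) remove this
conservatism by rescaling, and they also count nodes whose offspring have all
been detected. We do neither, so we do not claim to dominate their method on
trees. The cutoffs affect power, because a candidate that is detected but not
reported still removes its leaves. We have not determined the best cutoffs or
weights, and we report no simulations or data analysis. Finally, a correct
assignment shows that a set contains a signal beyond those of the sets detected
before it. It does not show that most of the set is associated.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

We use Harris's inequality in the following form (Harris, 1960; Esary, Proschan
and Walkup, 1967). If $F\ge0$ is nondecreasing in each coordinate on $[0,1]^d$,
and $G\ge0$ is bounded and nonincreasing in each coordinate, then
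$\int FG\le\int F\int G$ for Lebesgue measure. Unbounded $F$ is covered by
monotone convergence.

\subsection*{A.1 Proof of Theorem 1}

\begin{lemma}\label{lem:harris}
Assume (C1), and let $c$ be a fixed null candidate satisfying (C2), with leaf
set $U$. Let $g(p)\ge0$ be nondecreasing in each coordinate in $U$, and let
$t>0$ be a function of $p_{[n]\setminus U}$. Then
$\bE[\,g\,\bI(\pi_c\le t)/t\,]\le\bE[g]$.
\end{lemma}

\begin{proof}
Fix the coordinates outside $U$, so that $t$ is constant. As functions of $p_U$,
the product $fg$ is nondecreasing and $\bI(\pi_c\le t)$ is nonincreasing. Thus
\[
\int fg\,\bI(\pi_c\le t)\,dp_U
\le\Pr\nolimits_0(\pi_c\le t)\int fg\,dp_U\le t\int fg\,dp_U .
\]
Divide by $t$ and integrate over the other coordinates.
\end{proof}

\begin{lemma}\label{lem:history}
Suppose $p'$ is obtained from $p$ by increasing the $p$-values of some leaves
that survive round $l$ under $p$. Then $H_l(p')=H_l(p)$.
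\end{lemma}

\begin{proof}
We use induction over rounds $k\le l$. If the histories agree before round $k$,
the same candidates are listed with the same cutoffs. The detected set
$\mathcal D$ in that round is the unique subset of the list with this property:
$c\in\mathcal D$ if and only if $\pi_c\le\tau_c$ and no member of $\mathcal D$
examined before $c$ meets $U_c$. Uniqueness follows by induction along the
order of examination.

Take the set $\mathcal D$ obtained under $p$. Its members have pairwise disjoint
leaf sets, on which $p'=p$, so their $p$-values are unchanged and each still has
the property under $p'$. Any other candidate either exceeded its cutoff under
$p$ or came after a member of $\mathcal D$ that meets it. Its $p$-value has not
decreased, so the same holds under $p'$. By uniqueness, $\mathcal D$ is also the
detected set under $p'$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
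Fix a round $l$, a possible value $H$ of $H_{l-1}$, and a null candidate $c$
listed after $H$. Write $U=U_c$. Define a \textit{forced run} as follows. Take
the detections of the earlier rounds from $H$. In round $l$, declare $c$
detected with $p$-value $0$, discard the other candidates that meet $U$, and
process the rest as usual. Run the later rounds as usual. Let $D^0(r)$ and
$\rho$ be the resulting values of $D(r)$ and $R$ in \eqref{eq:bh}. Every
$p$-value evaluated in this run belongs to a candidate disjoint from $U$. Hence
$\rho$ is a function of $p_{[n]\setminus U}$, and $\rho\ge1$.

Suppose that $H_{l-1}=H$ and that $c$ is reported in the actual run. Since $c$ is
detected, no other candidate meeting $U$ is detected in round $l$, so those
candidates block nothing. Nor does $c$ block a candidate disjoint from $U$. The
two runs therefore detect the same candidates in round $l$. They then have the
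same history, and they agree in all later rounds. Thus they differ only in the
$p$-value given to $c$. For $r\ge R$ we have $\pi_c\le qw_cr$, so
$D^0(r)=D(r)$. It follows that $\rho=R$. We have shown that
\[
\frac{\bI(H_{l-1}=H,\ c\text{ reported})}{R\vee1}
\le\bI(H_{l-1}=H)\,\frac{\bI(\pi_c\le qw_c\rho)}{\rho}.
\]

The leaves in $U$ survive under $H$. By Lemma 2, $\bI(H_{l-1}=H)$ is therefore
nondecreasing in each coordinate in $U$. Lemma 1 with $t=qw_c\rho$ bounds the
expectation of the right side by $qw_c\Pr(H_{l-1}=H)$. Summing over the finitely
many triples $(l,H,c)$ gives
\[
\FAR\le q\sum_{l=1}^L\sum_H\Pr(H_{l-1}=H)
\sum_{\text{null }c\text{ listed after }H}w_c
=q\,\bE\Big[\sum_{\text{listed null }c}w_c\Big].\qedhere
\]
\end{proof}

\subsection*{A.2 Proof of Theorem 2}

\begin{proof}
Picking a candidate that is not null has the same effect on the null profile as
picking nothing. We may therefore consider only selections of null candidates.
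Take $\xi$ independent of $p$. For $0\le k\le M$, let $G_k$ be the event that
some selection from $\sigma_1,\ldots,\sigma_k$ has a profile satisfying
\begin{equation}\label{eq:success}
(x_1,\ldots,x_k,\xi_{k+1},\ldots,\xi_M)\in\mathcal L .
\end{equation}
The theorem asserts that $\Pr(G_M)\le\Pr(G_0)$. We show that
$\Pr(G_k)\le\Pr(G_{k-1})$ for each $k\ge1$.

\medskip\noindent\textit{Step 1: fixing the scans.}
Fix a possible value $s=(s_1,\ldots,s_k)$ of $(\sigma_1,\ldots,\sigma_k)$. Let
$S\subseteq N$ be the union of the leaf sets of the null candidates in $s_k$.
Fix $\xi_{k+1},\ldots,\xi_M$ and the coordinates of $p$ outside $S$, and write
$u=p_S$. By (C1) and (C3), the function
\[
g(u)=f(p)\,\bI\{(\sigma_1,\ldots,\sigma_k)(p)=s\}
\]
is nonnegative and nondecreasing in each coordinate of $u$. From now on the
lists $s_1,\ldots,s_k$ are fixed, and their dependence on the data enters only
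through $g$.

Let $v\in[0,1]^S$ be a second copy of the coordinates. For $J\subseteq S$, a
\textit{$J$-choice} consists of a selection of null candidates from
$s_1,\ldots,s_{k-1}$ together with at most one null candidate from $s_k$, called
the last candidate. The last candidate may share leaves with the others, but
only leaves in $J$. Its $p$-value is evaluated using $v_i$ for $i\in J$ and
$u_i$ for $i\in S\setminus J$. The other candidates are evaluated at $p$. The
choice \textit{succeeds} if the resulting profile satisfies \eqref{eq:success}.
Let $B_J$ be the set of $(u,v)$ for which some $J$-choice succeeds, and put
\[
b(J)=\iint g(u)\,\bI\{(u,v)\in B_J\}\,du\,dv .
\]

\medskip\noindent\textit{Step 2: splitting one coordinate.}
We claim that $b(J)\le b(J\cup\{i\})$ for $i\in S\setminus J$. Fix all
coordinates of $(u,v)$ except $u_i$ and $v_i$. The success of a $J$-choice does
not involve $v_i$. Say that a $J$-choice is of type 2 if it has a last candidate
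containing $i$, and of type 1 otherwise. In a choice of type 2 no other
candidate contains $i$, because $i\notin J$.

For $a=1,2$, let $I_a$ be the set of values of $u_i$ at which some $J$-choice of
type $a$ succeeds. The $p$-values are nondecreasing and $\mathcal L$ is a lower
set, so $I_1$ and $I_2$ are initial intervals of $[0,1]$, possibly empty. The
section of $B_J$ is $\{u_i\in I_1\cup I_2\}$.

Every $J$-choice is also a $(J\cup\{i\})$-choice. Regarded as such, a choice of
type 1 is evaluated as before, and a choice of type 2 uses $v_i$ in place of
$u_i$. The section of $B_{J\cup\{i\}}$ therefore contains
$\{u_i\in I_1\}\cup\{v_i\in I_2\}$. After subtracting the common contribution of
$\{u_i\in I_1\}$, it suffices to check that
\[
\int_0^1 g\,\bI(u_i\notin I_1)\,\bI(u_i\in I_2)\,du_i
\le|I_2|\int_0^1 g\,\bI(u_i\notin I_1)\,du_i ,
\]
where $|I_2|$ is the length of $I_2$. This is Harris's inequality in one
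dimension, since $g\,\bI(u_i\notin I_1)$ is nondecreasing and $\bI(u_i\in I_2)$
is nonincreasing. The claim follows, and so $b(\emptyset)\le b(S)$.

\medskip\noindent\textit{Step 3: replacing the last scan.}
In an $S$-choice the last candidate is evaluated wholly at $v$ and is subject to
no disjointness constraint. Let $y(v)$ be the smallest $p$-value at $v$ among
the null candidates of $s_k$, or $1$ if there is none. Let $I(u)$ be the set of
$z\in[0,1]$ such that some selection from $s_1,\ldots,s_{k-1}$ satisfies
\[
(x_1,\ldots,x_{k-1},z,\xi_{k+1},\ldots,\xi_M)\in\mathcal L .
\]
This is an initial interval, and $(u,v)\in B_S$ exactly when $y(v)\in I(u)$. By
\eqref{eq:scan}, the set of such $v$ has measure at most $|I(u)|$, which is the
probability that $\xi_k\in I(u)$. Therefore
\[
b(\emptyset)\le b(S)\le\int g(u)\,\Pr\{\xi_k\in I(u)\}\,du .
\]
Integrating over the variables fixed in Step 1 gives
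\[
\Pr\{G_k,\ (\sigma_1,\ldots,\sigma_k)=s\}
\le\Pr\{G_{k-1},\ (\sigma_1,\ldots,\sigma_k)=s\}.
\]
Summing over $s$ finishes the proof.
\end{proof}

\subsection*{A.3 Proof of Corollary 1}

\begin{proof}
Write $C_x(t)=\#\{j:x_j\le t\}$. For (a), apply Theorem 2 to the lower sets
$\{x:C_x(t)\ge k\}$.

For (b), the vectors $x$ for which $C_x(t)$ exceeds the stated bound at some
$t<1$ form a lower set, so it suffices to treat $\xi$. Represent
$-\log(1-\xi_j)$, $j\le M$, as the first arrivals of independent Poisson
processes of rate one. Then $C_\xi(t)\le\Pi\{-M\log(1-t)\}$ for a Poisson process
$\Pi$ of rate one. The process $(1+\eta)^{\Pi(\lambda)}e^{-\eta\lambda}$ is a
nonnegative martingale with mean one. By the maximal inequality, it ever
exceeds $1/\alpha$ with probability at most $\alpha$. Taking logarithms gives
(b).

For (c), let $T(x)=\min_k Mx_{(k)}/k$, where $x_{(k)}$ is the $k$th smallest
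coordinate. Simes (1986) showed that $\Pr\{T(\xi)\le a\}=a$ for $0\le a\le1$.
If $V\ge1$, the reported profile has $x_{(V)}\le qR/M$, so $T(x)\le q/\FAP$. The
set $\{T\le a\}$ is a lower set. Theorem 2 thus gives $\Pr(\FAP\ge y)\le q/y$ for
$q<y\le1$, and
\[
\FAR\le q+\int_q^1\frac qy\,dy=q\{1+\log(1/q)\}.
\]

For (d), let $Y_k(x)=k^{-1}\#\{j\le k:x_j\le q\}$. Then $\FAP\le\max_kY_k(x)$,
and $\{\max_kY_k\ge y\}$ is a lower set. The averages $Y_k(\xi)$ form a
nonnegative reversed martingale with mean $q$. Hence again
$\Pr(\FAP\ge y)\le q/y$, and we integrate as before.
\end{proof}

\subsection*{A.4 Proof of Theorem 3}

\begin{proof}
Put $\ell_i\equiv1$ for $i\in N$, and condition on $W$. Represent random
tie-breaking by attaching an independent uniform variable to each score and
ordering the pairs lexicographically. Let $\mu$ be the law of such a pair for a
null leaf, and regard each $\ell_i$ as a nonincreasing function of the pair. The
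probability that the leaves appear in the order $i_1,\ldots,i_n$ is
\[
\int_{y_1<\cdots<y_n}\ \prod_{r=1}^n\ell_{i_r}(y_r)\ d\mu^n(y).
\]
Suppose $i_r$ is null, and let $k=i_{r+1}$. Interchanging these two leaves
replaces the factor $\ell_k(y_{r+1})$ by $\ell_k(y_r)$, which is at least as
large. So moving a null leaf one place later never lowers the probability of an
order; comparisons of this kind go back to Savage (1956). The conclusion
persists after averaging over $W$.

The sorted uniform variables have density $n!$ on their simplex and are
independent of the scores. Hence the randomized ranks have Lebesgue density
\[
f(p)=n!\,\Pr(\text{the scores are in the same order as }p),
\]
where ties in $p$ are broken by index. Increasing one null coordinate of $p$
changes the order by moving that leaf later, one place at a time. Thus $f$ is
nondecreasing in each null coordinate.
\end{proof}

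\subsection*{A.5 Proof of Proposition 1}

\begin{proof}
For (a) and (b), let all leaves be null. Use a fixed cutoff $\tau\in(0,1)$ and
weights $1/(d+1)$, and let $Z_U=|U|^{-1/2}\sum_{i\in U}\Phi^{-1}(1-p_i)$, where
$\Phi$ is the standard normal distribution function. Let $p_1,\ldots,p_d$ be
independent and uniform, and list the singletons $\{1\},\ldots,\{d\}$ in round
1.

For (a), list the set $U$ of survivors in round 2, with $p$-value
$2\Phi(-|Z_U|)$. By the law of large numbers, $Z_U/\sqrt d$ tends to a negative
constant. This $p$-value is thus exponentially small in $d$, and
$\FAR=\Pr(R\ge1)\to1$.

For (b), add leaves $d+1,\ldots,2d$ with $p_{d+i}=p_i$. In round 2 list
$U=\{d+i:\{i\}\text{ was detected}\}$, with $p$-value $1-\Phi(Z_U)$. This test
is exact for every fixed nonempty subset of the added leaves. Now $Z_U/\sqrt d$
tends to a positive constant, and again $\FAR\to1$.

For (c), let $K=\lceil q^{-1/2}\rceil-1$ and $m>K$. Take associated leaves
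$a_1,\ldots,a_K$ with constant $p$-values $p_{a_k}=q(k+1)/m$. Take independent
uniform null leaves $(j,k)$ for $j\le m-K$ and $k\le K+1$. First test the
disjoint sets
\[
T_k=\{a_k\}\cup\{(j,k):j\le m-K\},\qquad k\le K,
\]
using $p_{a_k}$ as the $p$-value. Then test the remainders of the sets
$\{(j,k):k\le K+1\}$, $j\le m-K$, using the $p$-value of the surviving leaf with
smallest $k$. Conditions (C1) and (C2) hold.

Run $r$ detects exactly those $T_k$ with $k\le\min(r-1,K)$. Any run with at
least $r$ detections therefore has a false one, and has $\FAP\ge1/(K+1)$. For
$r\le K+1$, run $r$ has at least $r$ detections if and only if
$p_{(j,r)}\le qr/m$ for some $j$. These events are independent over $r$. The
probability that none occurs tends to
$\exp\{-q(K+1)(K+2)/2\}\le e^{-1/2}$, which gives the bound.
\end{proof}

\subsection*{A.6 Proof of Theorem 4}

\begin{proof}
It suffices to argue conditionally on $W$. Fix $j$ and $H$, and let $E$ and
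$U\subseteq N$ be the values of $E_j$ and $U_j$ determined by $H$. Put
$B=[n]\setminus A_j$. We may assume that $U$ and $B$ are nonempty.

We first show that if $H$ occurs, and $i\in U$ and $b\in B$ have $X_i\le X_b$,
then $H$ still occurs after these two scores are exchanged. Consider the
descendants $k$ of $j$ from the bottom up, and suppose the decisions below $k$
are unchanged. Then $U_k$ is unchanged, and $b\notin A_k$. If $i\notin A_k$, both
scores lie in the second sample at $k$, so $P_k$ is unchanged. If $i\in A_k$,
then $k$ is undetected under $H$, because $i\notin E$. Moreover $i\in U_k$,
because $E_k\subseteq E$. By (C5) the exchange does not decrease $P_k$, so $k$
remains undetected.

Break ties as in Appendix A.4. Condition on the scores in $E$ and on the sorted
values $y_1<\cdots<y_d$ for the leaves in $U\cup B$. The bijection
$\phi:U\cup B\to[d]$ that gives each leaf its rank has conditional probability
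proportional to $\prod_{b\in B}\ell_b(y_{\phi(b)})$. For $S\subseteq[d]$ with
$|S|=|U|$, define
\[
g(S)=\sum_{\phi:\ \phi(U)=S}\bI(H\text{ occurs under }\phi)
\prod_{b\in B}\ell_b(y_{\phi(b)}).
\]
Let $\psi(S)$ be the two-sample $p$-value when the first sample has ranks $S$.

Call it an \textit{upward move} to replace an element of $S$ by a larger element
outside $S$. Exchanging the two ranks matches the terms of $g$ before and after
the move. A leaf of $U$ receives a larger value, which preserves $H$. A leaf of
$B$ receives a smaller value, which does not lower its factor $\ell_b$. Thus $g$
does not decrease under upward moves, and by (C5) neither does $\psi$.

A uniformly random $S$ can be generated as the set of ranks of the first $|U|$
among $d$ independent uniform variables. Increasing one of those $|U|$
variables, or decreasing one of the others, changes $S$ only by upward moves.
Apply Harris's inequality after reflecting the last $d-|U|$ coordinates. With
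(C5), this gives
\[
\sum_Sg(S)\,\bI\{\psi(S)\le t\}\le t\sum_Sg(S).
\]
Normalizing and removing the conditioning proves the first assertion.

Let $\widetilde P_j=P_j$ if $U_j\subseteq N$, and $\widetilde P_j=\infty$
otherwise. Summing over $H$ gives $\Pr(\widetilde P_j\le t)\le t$, and a union
bound gives the second assertion. For the third, let
$a=q/(m\sum_{r=1}^mr^{-1})$. Let $h(x)=1/r$ for the smallest $r\in[m]$ with
$x\le ar$, and $h(x)=0$ if there is none. Every reported node has $P_j\le aR$, so
$\FAP\le\sum_jh(\widetilde P_j)$. Since $h$ is nonincreasing,
$\bE\,h(\widetilde P_j)\le\int_0^1h(x)\,dx=q/m$. Hence $\FAR\le q$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Alexa, A., and Rahnenf\"uhrer, J. (2025). Gene set
enrichment analysis with topGO. Bioconductor vignette.

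Alexa, A., Rahnenf\"uhrer, J., and Lengauer, T. (2006). Improved scoring of
functional groups from gene expression data by decorrelating GO graph
structure. \textit{Bioinformatics}, 22, 1600--1607.

Baron, J. D., and Kahn, J. (2019). A natural extension of the BK inequality.
arXiv:1905.02883.

Bell, C. B., and Doksum, K. A. (1965). Some new distribution-free statistics.
\textit{Ann. Math. Statist.}, 36, 203--214.

Benjamini, Y., and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing. \textit{J. R. Statist.
Soc. B}, 57, 289--300.

Benjamini, Y., and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. \textit{Ann. Statist.}, 29, 1165--1188.

Davis, L., and Walther, G. (2026). An optimal false discovery rate controlling
procedure for changepoint detection. arXiv:2608.00219.

de Chaisemartin, C., and D'Haultf{\oe}uille, X. (2024). Is inference conditional
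on not rejecting a pre-test less reliable than unconditional inference?
Preprint.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random
variables, with applications. \textit{Ann. Math. Statist.}, 38, 1466--1474.

Fithian, W., Taylor, J., Tibshirani, R., and Tibshirani, R. J. (2015). Selective
sequential model selection. arXiv:1512.02565.

Genovese, C. R., Roeder, K., and Wasserman, L. (2006). False discovery control
with $p$-value weighting. \textit{Biometrika}, 93, 509--524.

Gladkov, N. (2024). Percolation inequalities and decision trees.
arXiv:2408.08457.

Harris, T. E. (1960). A lower bound for the critical probability in a certain
percolation process. \textit{Proc. Cambridge Philos. Soc.}, 56, 13--20.

Katsevich, E., and Ramdas, A. (2020). Simultaneous high-probability bounds on
the false discovery proportion in structured, regression and online settings.
\textit{Ann. Statist.}, 48, 3465--3487.

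Katsevich, E., Sabatti, C., and Bogomolov, M. (2023). Filtering the rejection
set while preserving false discovery rate control. \textit{J. Amer. Statist.
Assoc.}, 118, 165--176.

Li, X., Sung, A. D., and Xie, J. (2023). DART: distance assisted recursive
testing. \textit{J. Mach. Learn. Res.}, 24.

Li, Y., Hu, Y.-J., and Satten, G. A. (2019). A bottom-up approach to testing
hypotheses that have a branching tree dependence structure, with false
discovery rate control. arXiv:1903.06850.

Nguyen, D. T., and Fithian, W. (2025). Controlling the false discovery rate
under a non-parametric graphical dependence model. arXiv:2506.24126.

Ramdas, A., Chen, J., Wainwright, M. J., and Jordan, M. I. (2019). A sequential
algorithm for false discovery rate control on directed acyclic graphs.
\textit{Biometrika}, 106, 69--86.

Savage, I. R. (1956). Contributions to the theory of rank order statistics: the
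two-sample case. \textit{Ann. Math. Statist.}, 27, 590--615.

Siegmund, D. O., Zhang, N. R., and Yakir, B. (2011). False discovery rate for
scanning statistics. \textit{Biometrika}, 98, 979--985.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of
significance. \textit{Biometrika}, 73, 751--754.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

van den Berg, J., and Kesten, H. (1985). Inequalities with applications to
percolation and reliability. \textit{J. Appl. Probab.}, 22, 556--569.

Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology.
\textit{J. Amer. Statist. Assoc.}, 103, 309--316.

Zhang, Z., Assun\c{c}\~ao, R., and Kulldorff, M. (2010). Spatial scan statistics
adjusted for multiple clusters. \textit{J. Probab. Stat.}, Article 642379.

\endgroup
\end{document}
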